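# An Extremal Codebook Attains Csiszár's Expurgated Source-Channel Exponent with Two Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moeini and Guillén i Fàbregas showed that, for memoryless sources and channels with finite alphabets, Csiszár's second expurgated source-channel exponent is achievable with two classes of messages, each using one codeword composition. We give a short proof that needs only the basic estimates of the method of types. The codebook minimizes one sum over pairs of messages, so nothing is expurgated. The two classes come from two disjoint intervals of rates, so no duality or minimax theorem is needed.

## I. Introduction

A memoryless source emits a message $\boldsymbol v\in\mathcal V^k$ with probability $P^k(\boldsymbol v)=\prod_i P_V(v_i)$. The message is encoded as $\boldsymbol x_{\boldsymbol v}\in\mathcal X^n$ and sent over the channel $W^n(\boldsymbol y|\boldsymbol x)=\prod_i W(y_i|x_i)$. All alphabets are finite and the ratio $t=k/n$ is fixed. Source letters of probability zero play no role, so we delete them and assume $P_V>0$. The channel may have zero entries.

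Let $p_e(\boldsymbol v)$ be the error probability given $\boldsymbol v$, and let $p_e$ be its average over the source. A sequence of codes *achieves* the exponent $E$ if $\liminf_n-\frac1n\log p_e\ge E$.

Csiszár obtained a random-coding exponent [1] and two expurgated exponents [2] for this problem. His second expurgated exponent uses a separate codeword composition for each source type. Scarlett, Martinez and Guillén i Fàbregas [3] rederived both expurgated exponents by expurgating type by type. Tauste Campo et al. [4] reduced the number of classes to two for the random-coding exponent, and Moeini and Guillén i Fàbregas [5] did the same for the second expurgated exponent. The latter authors have since attained the maximum of the random-coding and expurgated exponents with random Gilbert–Varshamov codes [6].

This paper gives a simpler proof of the two-class theorem [5, Cor. 3]. The proof in [5] starts from the expurgation lemma of [3] and estimates fractional moments of the error probability. It then uses Sion's minimax theorem, biconjugation, Carathéodory's theorem and Lagrange duality. We replace the expurgation and the moment estimates by one extremal choice, and the four tools from convex analysis by a comparison of interval endpoints.

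*Notation:* Logarithms are natural and $0\cdot\infty=0$. The distributions on $\mathcal X$ form the set $\mathcal P(\mathcal X)$, and the $n$-types form $\mathcal P_n(\mathcal X)$. The type class of $Q$ is $\mathcal T^n(Q)$. For each $Q\in\mathcal P(\mathcal X)$, fix an $n$-type $Q^{(n)}$ within $1/n$ of $Q$ in every coordinate. The only results we import are the following [7, Ch. 2].

- **(T1)** An alphabet of size $s$ has at most $(n+1)^s$ types of length $n$.
- **(T2)** For an $n$-type $Q$, we have $(n+1)^{-|\mathcal X|}e^{nH(Q)}\le|\mathcal T^n(Q)|\le e^{nH(Q)}$.
- **(T3)** For fixed $\bar{\boldsymbol x}$, at most $e^{nH_P(X|\bar X)}$ sequences $\boldsymbol x$ give $(\boldsymbol x,\bar{\boldsymbol x})$ the joint type $P$.
- **(T4)** The source type class $\mathcal T^k(P)$ has probability at most $e^{-kD(P\|P_V)}$.

Let $N_k$ be the number of source types and $\hat P_{\boldsymbol v}$ the type of $\boldsymbol v$. We define the rate of a message as $R_{\boldsymbol v}\triangleq\frac1n\log|\mathcal T^k(\hat P_{\boldsymbol v})|$. Then

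$$R_{\boldsymbol v}\le tH(\hat P_{\boldsymbol v}),\qquad \sum_{\boldsymbol v}e^{-nR_{\boldsymbol v}}=N_k. \tag{1}$$

All these rates lie in $J\triangleq[0,t\log|\mathcal V|]$.

## II. Csiszár's Expurgated Exponent

For $R\in J$, the source reliability function per channel use is

$$f(R)\triangleq t\,e(R/t,P_V)=\min_{P:\ tH(P)\ge R}tD(P\|P_V). \tag{2}$$

Let $d_B(x,\bar x)\triangleq-\log\sum_y\sqrt{W(y|x)W(y|\bar x)}\in[0,\infty]$. For $R\ge0$, the weak expurgated exponent of the channel is

$$E'_{\rm ex}(Q,R)\triangleq\min_{\substack{P_{X\bar X}:\ P_X=Q\\ I_P(X;\bar X)\le R}}\mathbb E_P[d_B(X,\bar X)]+I_P(X;\bar X)-R. \tag{3}$$

For a nonempty set $\mathcal Q\subseteq\mathcal P(\mathcal X)$, put

$$F(Q,R)\triangleq f(R)+E'_{\rm ex}(Q,R),\qquad E(\mathcal Q)\triangleq\inf_{R\in J}\ \sup_{Q\in\mathcal Q}F(Q,R). \tag{4}$$

Csiszár's second expurgated exponent is $E^{\rm ex}_{J,2}(t,P_V)=E(\mathcal P(\mathcal X))$. For finite $\mathcal Q$, the quantity $E(\mathcal Q)$ is the exponent of [5, Th. 1]. We use two standard properties of these functions.

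**Lemma 1.** *The functions $f(R)$ and $E'_{\rm ex}(Q,R)$ are convex in $R$ and jointly lower semicontinuous in their arguments.*

## III. Main Results

We first bound the error probability for arbitrary compositions, and then select two of them. The proofs are in Section V.

### A. Primal Domain

Define

$$\delta_n\triangleq\frac1n\log\Big(N_k\,(n+1)^{|\mathcal X|^2+|\mathcal X|}\Big),$$

which tends to zero by (T1).

**Lemma 2.** *Assign to each message $\boldsymbol v$ a type $Q_{\boldsymbol v}\in\mathcal P_n(\mathcal X)$ and a real number*

$$a_{\boldsymbol v}\le E'_{\rm ex}(Q_{\boldsymbol v},R_{\boldsymbol v}+\delta_n).$$

*Then some code satisfies $\boldsymbol x_{\boldsymbol v}\in\mathcal T^n(Q_{\boldsymbol v})$ and $p_e(\boldsymbol v)\le e^{-na_{\boldsymbol v}}$ for every $\boldsymbol v$.*

This is a finite-length form of the bound behind Csiszár's exponent [2]; compare [5, Lemma 2]. Its proof combines three known ideas. Minimizing a symmetric sum over pairs is the idea of Lovász's graph decomposition lemma, which Csiszár and Körner applied to coding [8]. Weighting pairs by their empirical mutual information comes from the packing lemma [1], [7]. The weighted likelihood decoder is a variant of the one in [5], whose analysis follows [3].

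### B. Two-Class Partition

A *two-class code with parameters $(Q_1,Q_2,R_0)$* uses the partition of [5, Lemma 4],

$$\mathcal A_1=\{\boldsymbol v:|\mathcal T^k(\hat P_{\boldsymbol v})|\le e^{nR_0}\},\qquad \mathcal A_2=\mathcal V^k\setminus\mathcal A_1,$$

and gives every message of $\mathcal A_c$ a codeword of type $Q_c^{(n)}$. We allow $Q_1=Q_2$, and a class may be empty.

**Lemma 3.** *For every real $E<E(\mathcal Q)$, there are $Q_1,Q_2\in\mathcal Q$ and $R_0\in J$ such that*

$$F(Q_c,R)>E\qquad\text{for all }R\in J_c,\quad c=1,2, \tag{5}$$

*where $J_1\triangleq[0,R_0]$ and $J_2\triangleq[R_0,t\log|\mathcal V|]$.*

**Theorem 1.** *Let $\mathcal Q\subseteq\mathcal P(\mathcal X)$ be nonempty.*

*(a) For every real $E<E(\mathcal Q)$, there are $Q_1,Q_2\in\mathcal Q$ and $R_0\in J$ such that, for all large $n$, some two-class code with these parameters has $p_e\le N_ke^{-nE}$.*

*(b) The exponent $E(\mathcal Q)$ is achieved by two-class codes whose parameters $Q_1,Q_2\in\mathcal Q$ and $R_0\in J$ may depend on $n$ and converge as $n\to\infty$.*

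The choice $\mathcal Q=\mathcal P(\mathcal X)$ gives the main result of [5].

**Corollary 1** ([5, Cor. 3])**.** *For every memoryless source and channel with finite alphabets, two-class codes achieve $E^{\rm ex}_{J,2}(t,P_V)$.*

**Remark 1.** If $\mathcal Q$ is closed and $d_B$ is finite everywhere, the parameters in part (b) can be taken independent of $n$. Without these assumptions, we claim constant parameters only in part (a). Corollary 1 does not rely on this remark.

### C. Dual Domain

The achievability of the dual expression in [5, Ths. 2 and 3] follows from Theorem 1 by Jensen's inequality. Let

$$E_s(\lambda,P_V)\triangleq(1+\lambda)\log\sum_vP_V(v)^{\frac1{1+\lambda}},$$

$$E'_{\rm x}(Q,\rho)\triangleq\min_{Q'}\ -\rho\sum_xQ(x)\log\sum_{\bar x}Q'(\bar x)e^{-d_B(x,\bar x)/\rho}.$$

Let $\overline E{}'_{\rm x}(\mathcal Q,\cdot)$ be the least concave majorant of $\sup_{Q\in\mathcal Q}E'_{\rm x}(Q,\cdot)$ on $[1,\infty)$.

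**Corollary 2.** *The codes of Theorem 1(b) achieve*

$$\sup_{\lambda\ge1}\big\{\overline E{}'_{\rm x}(\mathcal Q,\lambda)-tE_s(\lambda,P_V)\big\}.$$

## IV. Coding with a Single Class

Let $E_{\rm ex}(Q,R)$ be defined by (3) with the extra constraint $P_{\bar X}=Q$. The proof of Lemma 1 applies to it unchanged. When all codewords have the same type, every joint type in the proof of Lemma 2 meets the extra constraint, so that lemma holds with $E_{\rm ex}$ in place of $E'_{\rm ex}$.

The proof of Theorem 1(a), with $Q_1=Q_2=Q$, then gives every exponent below $\min_{R\in J}[f(R)+E_{\rm ex}(Q,R)]$. Optimizing over $Q$ and passing to the limit as in part (b) recovers Csiszár's first expurgated exponent. We do not compare the two exponents here.

## V. Proofs

Subsections A–D contain the whole proof of Theorem 1 and Corollary 1. Subsections E and F prove the two supplementary statements.

### A. Proof of Lemma 1

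Entropy is concave, divergence is convex, $\mathbb E_P[d_B]$ is linear in $P$, and $I_P(X;\bar X)$ is convex in $P$ when $P_X$ is fixed. In (2) or (3), a mixture of the minimizers for two rates is therefore feasible at the mixed rate, and its objective is at most the mixture of the two minima. This proves convexity.

Given a convergent sequence of arguments, pass to a subsequence along which the minima tend to their lower limit and the minimizers converge. The limiting distribution is feasible for the limiting arguments, because the constraints are continuous. The objectives are lower semicontinuous, even if $d_B$ takes the value $\infty$. Hence the minimum at the limit is at most the lower limit of the minima. ∎

### B. Proof of Lemma 2

Write $I(\boldsymbol x,\bar{\boldsymbol x})$ for the mutual information, and $d(\boldsymbol x,\bar{\boldsymbol x})$ for the mean of $d_B$, under the joint type of $(\boldsymbol x,\bar{\boldsymbol x})$. Both are symmetric, and

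$$\sum_{\boldsymbol y}\sqrt{W^n(\boldsymbol y|\boldsymbol x)W^n(\boldsymbol y|\bar{\boldsymbol x})}=e^{-nd(\boldsymbol x,\bar{\boldsymbol x})}.$$

For every $\bar{\boldsymbol x}$ and every $n$-type $Q$,

$$\frac1{|\mathcal T^n(Q)|}\sum_{\boldsymbol x\in\mathcal T^n(Q)}e^{nI(\boldsymbol x,\bar{\boldsymbol x})}\le(n+1)^{|\mathcal X|^2+|\mathcal X|}=\frac{e^{n\delta_n}}{N_k}. \tag{6}$$

Indeed, each joint type contributes at most $e^{nH(Q)}$ to the sum by (T3), and (T1) and (T2) then give the bound.

*Codebook.* Among the finitely many codebooks with $\boldsymbol x_{\boldsymbol v}\in\mathcal T^n(Q_{\boldsymbol v})$ for all $\boldsymbol v$, repetitions allowed, choose one that minimizes

$$\sum_{\{\boldsymbol u,\boldsymbol v\}:\ \boldsymbol u\ne\boldsymbol v}e^{n[I(\boldsymbol x_{\boldsymbol u},\boldsymbol x_{\boldsymbol v})-R_{\boldsymbol u}-R_{\boldsymbol v}]}.$$

Fix $\boldsymbol v$. Changing $\boldsymbol x_{\boldsymbol v}$ alone cannot decrease the sum of the terms that contain it. That sum is therefore at most its average over all replacements of $\boldsymbol x_{\boldsymbol v}$ in $\mathcal T^n(Q_{\boldsymbol v})$. Cancelling $e^{-nR_{\boldsymbol v}}$ and using (6) and (1), we obtain

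$$\sum_{\boldsymbol u\ne\boldsymbol v}e^{n[I(\boldsymbol x_{\boldsymbol u},\boldsymbol x_{\boldsymbol v})-R_{\boldsymbol u}-\delta_n]}\le\frac1{N_k}\sum_{\boldsymbol u}e^{-nR_{\boldsymbol u}}=1. \tag{7}$$

Each term on the left is at most one, so $I(\boldsymbol x_{\boldsymbol u},\boldsymbol x_{\boldsymbol v})\le R_{\boldsymbol u}+\delta_n$. The joint type of $(\boldsymbol x_{\boldsymbol u},\boldsymbol x_{\boldsymbol v})$ is thus feasible in the definition of $E'_{\rm ex}(Q_{\boldsymbol u},R_{\boldsymbol u}+\delta_n)$. Hence, for all $\boldsymbol u\ne\boldsymbol v$,

$$a_{\boldsymbol u}-d(\boldsymbol x_{\boldsymbol u},\boldsymbol x_{\boldsymbol v})\le I(\boldsymbol x_{\boldsymbol u},\boldsymbol x_{\boldsymbol v})-R_{\boldsymbol u}-\delta_n. \tag{8}$$

*Decoder.* Decode $\boldsymbol y$ to a message $\boldsymbol u$ that maximizes $e^{2na_{\boldsymbol u}}W^n(\boldsymbol y|\boldsymbol x_{\boldsymbol u})$. Whenever $\boldsymbol y$ is decoded to $\boldsymbol u$,

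$$W^n(\boldsymbol y|\boldsymbol x_{\boldsymbol v})\le e^{n(a_{\boldsymbol u}-a_{\boldsymbol v})}\sqrt{W^n(\boldsymbol y|\boldsymbol x_{\boldsymbol u})W^n(\boldsymbol y|\boldsymbol x_{\boldsymbol v})}.$$

Summing over these $\boldsymbol y$ and over $\boldsymbol u\ne\boldsymbol v$, and applying (8) and (7), gives

$$p_e(\boldsymbol v)\le e^{-na_{\boldsymbol v}}\sum_{\boldsymbol u\ne\boldsymbol v}e^{n[a_{\boldsymbol u}-d(\boldsymbol x_{\boldsymbol u},\boldsymbol x_{\boldsymbol v})]}\le e^{-na_{\boldsymbol v}}.$$

∎

### C. Proof of Lemma 3

The argument is that of Helly's theorem on the line. By Lemma 1, each set

$$B_Q\triangleq\{R\in J:F(Q,R)\le E\},\qquad Q\in\mathcal Q,$$

is either empty or a closed interval $[\alpha_Q,\beta_Q]$. If some $B_Q$ is empty, take $Q_1=Q_2=Q$ and any $R_0\in J$.

Suppose that none is empty. Since $E<E(\mathcal Q)$, no rate lies in all the intervals. It follows that $\inf_Q\beta_Q<\sup_Q\alpha_Q$, since otherwise $\sup_Q\alpha_Q$ would be such a rate. Choose $Q_1,Q_2$ and $R_0$ with

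$$\beta_{Q_2}<R_0<\alpha_{Q_1}.$$

Then $B_{Q_c}$ is disjoint from $J_c$ for $c=1,2$, which is (5). ∎

### D. Proof of Theorem 1

(a) Take $(Q_1,Q_2,R_0)$ satisfying (5). For all large $n$,

$$f(R)+E'_{\rm ex}(Q_c^{(n)},R+\delta_n)\ge E\qquad\text{for all }R\in J_c,\quad c=1,2. \tag{9}$$

Otherwise, for one value of $c$, a subsequence of violating rates would converge to some $R\in J_c$. Lower semicontinuity would then give $F(Q_c,R)\le E$, contrary to (5).

A message in $\mathcal A_c$ has $R_{\boldsymbol v}\in J_c$. By (9), Lemma 2 applies with

$$Q_{\boldsymbol v}=Q_c^{(n)},\qquad a_{\boldsymbol v}=E-f(R_{\boldsymbol v})\qquad(\boldsymbol v\in\mathcal A_c).$$

By (T4), (1) and (2), the type class of $\boldsymbol v$ has probability at most $e^{-nf(R_{\boldsymbol v})}$. Its contribution to $p_e$ is therefore at most $e^{-nf(R_{\boldsymbol v})}e^{-na_{\boldsymbol v}}=e^{-nE}$. There are $N_k$ type classes, so $p_e\le N_ke^{-nE}$.

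(b) Take real numbers $E_m<E(\mathcal Q)$ increasing to $E(\mathcal Q)$. After passing to a subsequence, the corresponding parameters from part (a) converge, by compactness of $\mathcal P(\mathcal X)^2\times J$. Choose $n_1<n_2<\cdots$ so that part (a) holds for $E_m$ whenever $n\ge n_m$, and use that code for $n_m\le n<n_{m+1}$. Since $N_k$ is polynomial in $n$, these codes achieve $E(\mathcal Q)$. ∎

### E. Proof of Remark 1

We first check that $F$ is upper semicontinuous when $d_B$ is finite. This holds for $f$, which is finite and convex on a compact interval. For $E'_{\rm ex}$ at a point $(Q,R)$ with $R>0$, mix a minimizing kernel $P_{\bar X|X}$ with a constant kernel of weight $\varepsilon$. The mutual information is then at most $(1-\varepsilon)R$, so the mixed kernel is feasible near $(Q,R)$. The objective is continuous, and letting $\varepsilon\to0$ proves the claim. At $R=0$, the minimizing kernel can be taken constant, and it is then feasible everywhere.

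Let $(Q_1,Q_2,R_0)$ be the limit of the parameters in part (b). Since $\mathcal Q$ is closed, $Q_1,Q_2\in\mathcal Q$. Every $R\in J_c$ is a limit of points of the corresponding intervals for $E_m$, so upper semicontinuity gives $F(Q_c,R)\ge E(\mathcal Q)$. This one triple therefore satisfies (5) for every $E<E(\mathcal Q)$, and it can be used for all $m$ in part (b). ∎

### F. Proof of Corollary 2

Fix $R\in J$ and $\rho,\lambda\ge1$. Let $P$ be feasible in (3), with $\mathbb E_P[d_B]$ finite. Using $I_P\le R$ and then Jensen's inequality,

$$\begin{aligned}\mathbb E_P[d_B]+I_P-R&\ge\mathbb E_P[d_B]+\rho I_P-\rho R\\&=-\rho\,\mathbb E_P\left[\log\frac{P_{\bar X}(\bar X)\,e^{-d_B(X,\bar X)/\rho}}{P_{\bar X|X}(\bar X|X)}\right]-\rho R\\&\ge E'_{\rm x}(Q,\rho)-\rho R.\end{aligned}$$

Thus $\rho\mapsto\sup_{Q\in\mathcal Q}E'_{\rm ex}(Q,R)+\rho R$ majorizes $\sup_{Q\in\mathcal Q}E'_{\rm x}(Q,\rho)$. This function is affine or identically infinite, so

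$$\sup_{Q\in\mathcal Q}E'_{\rm ex}(Q,R)\ge\overline E{}'_{\rm x}(\mathcal Q,\lambda)-\lambda R. \tag{10}$$

For any source distribution $P$, Jensen's inequality also gives

$$\lambda H(P)-D(P\|P_V)=(1+\lambda)\sum_vP(v)\log\frac{P_V(v)^{1/(1+\lambda)}}{P(v)}\le E_s(\lambda,P_V).$$

Hence $f(R)\ge\lambda R-tE_s(\lambda,P_V)$. Adding this to (10) and taking the infimum over $R$ yields $E(\mathcal Q)\ge\overline E{}'_{\rm x}(\mathcal Q,\lambda)-tE_s(\lambda,P_V)$ for every $\lambda\ge1$. ∎
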